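# Hiding Oracles in Decidable Query Languages

Claude

*Autonomous unpublished manuscript*

## Abstract

Gasarch and Lee proved that separations between inference types survive when the learner may ask queries in a language reducible to $[\mathrm{Succ},<]^2$. They asked whether a decidable base language is enough. We show that a decidable language can carry any prescribed computably enumerable oracle, and no stronger one. For every c.e. set $A$ we construct a first order language $L_A$, with three operation symbols and a decidable base, such that

$$\mathcal J\subseteq \mathrm Q\mathcal I(L_A)\iff \mathcal J\subseteq\mathcal I[A]$$

for all the standard types $\mathcal I,\mathcal J$, including teams and bounded mindchanges. Thus query inference in decidable languages contains the theory of inference with c.e. oracles. The Turing degree of $A$ can be recovered from $\mathrm{QEX}_0(L_A)$, and $L_A$ suffices to learn all computable functions exactly when $A$ is high. For the halting set $K$ we determine all inclusions among the standard query types. In particular,

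$$[24,49]\mathrm{QEX}_0(L_K)=[1,2]\mathrm{QEX}_0(L_K).$$

*Key words:* Inductive Inference, Queries, Oracles, Decidable Theories, Finite Automata

## 1 Introduction

A scientist who can question an expert may profit in two ways. She may learn facts about a phenomenon that no finite amount of data would show ("Is the motion periodic?"). She may also obtain answers to hard mathematical questions ("Does this simulation halt?"). Inductive inference has a model for each. In *query inference* [13] the learner asks about the target function $f$ in a logical language $L$. In *oracle inference* [1,9] it reads the values of $f$ and consults a fixed set $A$.

The language $[+,\times]$ mixes the two, because it can express the halting problem. The customary way to keep them apart is to require that the *base* of $L$, the part that does not mention $f$, be decidable. For familiar languages this works. For example, queries in $[+,<]$ or $[+,<,\mathrm{POW}_b]$ do not suffice to learn all computable functions [12,10].

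Gasarch and Lee [11] gave a general explanation. For languages reducible to $[\mathrm{Succ},<]^2$ they found an operator $\Omega$ that recodes functions so that every query about $\Omega(f)$ can be answered from data. They concluded that separations between passive inference types lift to query inference, and that inferring answers is incomparable with inferring programs. Their first open problem asks whether these results hold whenever the base is decidable.

We show that they do not, and that the extent of the failure can be prescribed exactly. Given a c.e. set $A$, we build a decidable language $L_A$ with two properties. First, finitely many queries about any function either identify it or give the learner access to $A$. Second, after a suitable recoding of the functions, queries give nothing beyond the data and $A$. A passive separation therefore holds against queries in $L_A$ precisely when it holds against the oracle $A$.

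Several lines of earlier work are related. Stephan [20] combined oracles with queries in $[\mathrm{Succ}]$, $[<]$ and $[+]$, and found that these queries cannot make up for a weaker oracle. Adleman and Blum [1], Fortnow et al. [9] and Kummer [14] studied which oracles overcome which separations. Our theorem transfers their results to decidable languages.

In logic, Elgot and Rabin [7] asked for a decidable structure with no decidable proper expansion. Bès and Cégielski [3] found one with no decidable expansion by a constant; see [4] for further results, including Soprunov's. Our construction bears on that question, but undecidability alone is of little use here. We need to extract a specified set, to do so uniformly, and to prove that nothing more can be extracted.

Our structures are models of the monadic theory of finite words, as studied by Linkhorn [15]. Section 5 uses the Myhill–Nerode equivalence. Its reduction from relations to sets is analogous to the theorem of Michaux and Villemaire [16] for Presburger arithmetic. Section 7 combines the operator method of [11] with the homogeneous sets of Rabinovich and Thomas [17].

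Section 2 fixes notation and Section 3 summarizes the results. Section 4 constructs $L_A$. Sections 5 and 6 show that queries yield $A$, and Section 7 shows that they yield no more. Sections 8 and 9 treat the inference of programs and of answers. Section 10 lists what remains open.

## 2 Notations and Definitions

### 2.1 Standard Notations

We follow [19] for computability theory. $\mathbf N$ is the set of natural numbers, DEC is the class of total computable functions, and $K$ is the halting set. A set $A$ is *high* if $K'\le_T A'$. A c.e. set $A$ comes with a computable enumeration $A_0\subseteq A_1\subseteq\cdots$ by finite sets.

### 2.2 Query Languages

A *query language* $L$ is a first order language over $\mathbf N$ with a numeral for each number, symbols for some computable operations or relations, and a symbol $\mathcal F$ for the target function. A *query* is a sentence of $L$. The *base* consists of the formulas without $\mathcal F$. We call $L$ *decidable* if the truth of base sentences is decidable.

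Formulas may contain numerals, so definability always allows parameters. $\mathrm{DEF}(L)$ is the class of total functions whose graphs are defined by base formulas. A formula is $\Sigma_i$ (resp. $\Pi_i$) if it has a prenex form with at most $i$ quantifier blocks, the first existential (resp. universal).

### 2.3 Inference Types

A machine EX-learns $f$ if its conjectures converge to a program for $f$. It $\mathrm{EX}_m$-learns $f$ if in addition it makes at most $m$ mindchanges. It BC-learns $f$ if almost all of its conjectures compute $f$. It may delay its first conjecture. The prefix $[a,b]$, where $1\le a\le b$, means that at least $a$ members of a team of $b$ machines succeed on each function. PEX is EX with total programs as the only conjectures.

**Definition 2.1** The *standard types* are $[a,b]\mathrm{EX}_m$, $[a,b]\mathrm{EX}$ and $[a,b]\mathrm{BC}$. For such a type $\mathcal I$, we write $\mathcal I[A]$ if the learners have the oracle $A$, and $\mathrm Q\mathcal I(L)$ if they ask queries in $L$. We write $\mathrm Q_i\mathcal I(L)$ if the queries have at most $i$ blocks. Conjectures are always programs without an oracle.

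As in [11], $\mathcal C\in\mathrm{QAN}(L)$ if one machine, given any query and the values of any $f\in\mathcal C$, converges to the correct answer. In $\mathrm{QAN}_j(L)$ it makes at most $j$ mindchanges.

**Definition 2.2** A *recoding* is a computable operator $\Theta:\mathbf N^{\mathbf N}\to\mathbf N^{\mathbf N}$ such that $f$ is uniformly computable from $\Theta(f)$.

**Lemma 2.3** For every standard type $\mathcal I$, oracle $B$, recoding $\Theta$ and $\mathcal C\subseteq\mathrm{DEC}$, we have $\mathcal C\in\mathcal I[B]$ iff $\Theta(\mathcal C)\in\mathcal I[B]$.

**Proof:** Translate the data in one direction and, by the $s$-$m$-$n$ theorem, the conjectures in the other. Correct conjectures stay correct and no mindchanges are added. ■

### 2.4 Hidden Oracles

**Definition 2.4** A decidable language $L$ *hides* the set $A$ if both of the following hold.

- **(H1)** There is a procedure that asks queries about an arbitrary total function $f$ and always halts. It outputs either a base formula defining $f$, or a program for a sequence of queries $\psi_0,\psi_1,\dots$ such that $\psi_n$ is true of $f$ iff $n\in A$.
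- **(H2)** There are a recoding $\Omega$ and an algorithm that, with oracles $A$ and $f$, answers every query about $\Omega(f)$.

### 2.5 Finite Words and Automata

We use words over $\mathbf N\cup\{\square\}$, where $\square$ is a blank. For a nonempty finite word $w$, let $\mathfrak P(w)$ be the structure of all sets of positions of $w$. Its operations are union, complement and the *shift* $\mathrm{Sh}(X)$, the set of positions that immediately follow a member of $X$. For each $n$ it has a constant $z_n$ for the set of positions carrying the letter $n$.

Singletons are called *points*. Their order is definable, so first order formulas about $\mathfrak P(w)$ amount to monadic second order formulas about $w$.

Write $w\equiv_s w'$ if, after every letter $n\ge s$ is replaced by $\square$, the two words satisfy the same monadic sentences of quantifier depth at most $s$.

**Fact 2.5** ([5,21])

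a) $\equiv_s$ is a congruence of finite index whose quotient monoid is computable from $s$, and $\equiv_{s+1}$ refines $\equiv_s$.

b) From a sentence one can compute $q$ such that its truth in $\mathfrak P(w)$ depends only on the $\equiv_q$-class of $w$. From a formula $\delta(x)$ about a point one can compute $q$ such that its truth at the displayed letter of $w_1aw_2$ depends only on the $\equiv_q$-classes of $w_1$, $a$ and $w_2$.

c) Over the structures $\mathfrak P(w)$, every formula is effectively equivalent to an existential formula and to a universal formula.

Part (c) is Büchi's theorem in our signature. One guesses a partition of the positions into sets $Q_p$, recording the state $p$ of a deterministic automaton before each position. Let the Boolean term $T_c$ denote the positions with input symbol $c$. The transitions are expressed by $\mathrm{Sh}(Q_p\cap T_c)\subseteq Q_{p\cdot c}$. The first point is the complement of the shift of the full set, and the last point is the unique nonempty $E$ with $\mathrm{Sh}(E)=\emptyset$. So acceptance is an existential statement, and so is rejection.

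## 3 Technical Summary

### 3.1 Which Oracles Can Be Hidden?

**Theorem 3.1** Every c.e. set $A$ is hidden by a decidable language $L_A$ with three operation symbols. The construction is uniform in an index for $A$, and all queries in (H1) have at most five quantifier blocks.

Decidability is Lemma 4.3, (H1) is Theorem 6.1, and (H2) is Theorem 7.6.

The numbers will name subsets of an order of type $\omega+\omega^*$. To first order logic these look like all the subsets of a finite order, so the base cannot tell which of them are finite. We code $A$ into their finiteness. We then show that every undefinable function defines a subset that has no name, and that any such subset gives a test for finiteness.

### 3.2 Which Separations Lift?

For all standard types $\mathcal I,\mathcal J$,

$$\mathcal J-\mathrm Q\mathcal I(L_A)\ne\emptyset\iff\mathcal J-\mathcal I[A]\neq\emptyset.$$

We also prove the following.

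1) $\mathrm{EX}_0[B]\subseteq\mathrm{QEX}_0(L_A)$ iff $B\le_T A$.
2) $\mathrm{DEC}\in\mathrm{QEX}(L_A)$ iff $A$ is high.
3) $[2,3]\mathrm{EX}_0\subseteq\mathrm{QEX}_0(L_A)$ iff $K\le_T A$.
4) $[a,b]\mathrm{QEX}_m(L_K)\subseteq[c,d]\mathrm{QEX}_n(L_K)$ iff $\lfloor b(m+1)/a\rfloor\le\lfloor d(n+1)/c\rfloor$.

### 3.3 Answers versus Programs

For every $j\in\mathbf N$ we have $\mathrm{QAN}_j(L_K)\subseteq\mathrm{PEX}$. In this language, inferring answers with boundedly many mindchanges implies inferring programs. Without the bound, the incomparability of [11] survives for every $L_A$.

## 4 Constructing the Language

Fix a c.e. set $A$.

### 4.1 A Sequence of Words

Let $\Lambda_s=\{\square\}\cup\{n<s:n\notin A_s\}$.

**Lemma 4.1** From $s$ one can compute a nonempty word $\epsilon_s$ over $\Lambda_s$ and a number $d_s\ge1$ such that $\epsilon_s\epsilon_s\equiv_s\epsilon_s$ and, for every word $y$ with no letter in $A_s$,

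$$\langle y\rangle_s:=(\epsilon_s\,y\,\epsilon_s)^{d_s}\equiv_s\epsilon_s .$$

**Proof:** Let $S$ be the finite semigroup of classes of nonempty words over $\Lambda_s$. It contains the class of every nonempty word with no letter in $A_s$. The minimal ideal of a finite semigroup contains an idempotent $e$, and then $eSe$ is a group with identity $e$. Let $\epsilon_s$ represent $e$ and put $d_s=|S|!$. ■

We build words $w_s=u_sv_s$ by repeated insertion in the middle. The word $u_s$ will end with $\epsilon_s$, and $v_s$ will begin with $\epsilon_s$.

**Construction**

Put $u_0=v_0=\epsilon_0$.

*Stage $s$:* Start with $u=u_s$ and $v=v_s$.

1) Consider in turn each triple $(y_1,y_2,y_3)$ of words over $\Lambda_s$ of length at most $s$. Put
$$\ell=|u|+|v|+|\epsilon_s|+s,\qquad m=2^{\ell^2},\qquad y=y_1y_2^{\,m}y_3 .$$
Replace $u$ by $u\langle y\rangle_s$ and $v$ by $\langle y\rangle_s v$.

2) Write $\langle\epsilon_{s+1}\epsilon_{s+1}\rangle_s=\epsilon_s\epsilon_{s+1}\tau$. Put $u_{s+1}=u\epsilon_s\epsilon_{s+1}$ and $v_{s+1}=\tau v$.

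**End of Construction**

**Lemma 4.2** For $t>s$ we have $w_t=u_s\mu v_s$, where $\mu\equiv_s\epsilon_s$ and $\mu$ has no letter in $A_s$. Hence $u_s\mu\equiv_su_s$, $\mu v_s\equiv_sv_s$ and $w_t\equiv_sw_s$.

**Proof:** The claim about letters is immediate. For the rest, use induction on $t-s$. If $t=s+1$, then $\mu$ is a product of words $\langle y\rangle_s$. If $t>s+1$, the later stages insert a word equivalent under $\equiv_{s+1}$ to $\epsilon_{s+1}$. It is placed directly after a copy of $\epsilon_{s+1}$ inside the factor from step 2, so the class of that factor does not change. ■

### 4.2 The Structure

By Lemma 4.2, every sentence has the same truth value in $\mathfrak P(w_t)$ for almost all $t$, and this value is computable.

A formula $\delta(x)$ selects a set $\delta(w_t)$ of positions in each $w_t$. Identify two formulas if they select the same set for almost all $t$. This is a decidable equivalence relation with infinitely many classes. Union, complement and shift act computably on the classes. Number the classes effectively and without repetition, and call the resulting structure on $\mathbf N$ by the name $\mathfrak M$.

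The language $L_A$ has symbols for these three operations. The element $Z_n$ given by the constant $z_n$ needs no symbol, since its numeral can be computed from $n$.

**Lemma 4.3** $\mathfrak M\models\phi(\delta_1,\dots,\delta_r)$ iff $\mathfrak P(w_t)\models\phi(\delta_1(w_t),\dots,\delta_r(w_t))$ for almost all $t$. In particular, $L_A$ is decidable.

**Proof:** Use induction on $\phi$. Negation causes no difficulty because truth values converge. If an existential formula holds for almost all $t$, then its lexicographically least witness is $\delta(w_t)$ for a single formula $\delta$. ■

So every sentence true in all the structures $\mathfrak P(w)$ is true in $\mathfrak M$. We call this *transfer*.

Let $P$ be the set of points of $\mathfrak M$. By transfer, an element is determined by the points it contains, so we may regard $\mathfrak M$ as a family $\mathcal B$ of subsets of $P$. This family is a Boolean algebra. It contains every set of points defined by a base formula, and hence every finite set. Each nonempty member has a least and a greatest point. Also, every base formula is both $\Sigma_1$ and $\Pi_1$.

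**Lemma 4.4**

a) $P$ has order type $\omega+\omega^*$.

b) An infinite member of $\mathcal B$ has infinitely many points in each of the two parts.

c) $Z_n$ is finite iff $n\in A$.

**Proof:** a) Let $\delta$ define a point. Take $q$ from Fact 2.5, large enough for $\delta$ and for the sentence saying that exactly one position satisfies $\delta$. For $t>q$ write $w_t=u_q\mu v_q$. If the selected position were in $\mu$, both of its copies in $u_q\mu\mu v_q$ would satisfy $\delta$. This is impossible because $u_q\mu\mu v_q\equiv_qw_t$. So the position is in $u_q$ or $v_q$, where the truth of $\delta$ does not depend on $t$. Thus every point is at a finite distance from an end. All such distances occur.

b) Otherwise, removing finitely many points would leave a nonempty member with no greatest point or no least point.

c) If $n\in A_s$, no letter $n$ is inserted from stage $s$ on. If $n\notin A$, every stage $s>n$ inserts one. ■

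We call the two parts $\omega$ and $\omega^*$. We write $0,1,2,\dots$ for the points of $\omega$ (these are not their numerals) and $\max$ for the last point of $P$.

### 4.3 Long Repetitions

Given $\bar X\in\mathcal B^r$, the *label* of a point is the vector in $\{0,1\}^r$ recording which of the sets contain it.

**Lemma 4.5** From $\bar X$ one can compute, with oracle $A$, a finite strongly connected directed graph $\Gamma$ with labelled edges such that:

a) From some point on, the labels along $\omega$ are those of an infinite walk in $\Gamma$.

b) Let $\gamma$ be the sequence of labels on a nonempty closed walk in $\Gamma$. For arbitrarily large $\ell$, the word $\gamma^m$ with $m=2^{\ell^2}$ occurs in $\omega$ with at most $\ell$ points before it, and occurs in $\omega^*$ with at most $\ell$ points after it.

**Proof:** Take $q$ from Fact 2.5 for the formulas defining $\bar X$, and write $[w]$ for the $\equiv_q$-class of $w$. Put $\Delta=\{\square\}\cup\{n<q:n\notin A\}$. Using $A$, find $s_0\ge q$ such that $A_{s_0}$ and $A$ agree below $q$. Then $\Delta\subseteq\Lambda_s$ for all $s\ge s_0$. Every letter inserted from stage $s_0$ on is in $\Delta$, once letters $n\ge q$ are read as blanks.

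Form a graph whose vertices are the pairs of classes. For classes $\lambda,\rho$ and $a\in\Delta$, it has an edge

$$(\lambda,[a]\rho)\longrightarrow(\lambda[a],\rho).$$

This edge *spells* $a$, and carries the label determined by $(\lambda,[a],\rho)$. A walk is determined by the word it spells, the left coordinate of its first vertex and the right coordinate of its last vertex. In a word $w'yw''$, the labels along $y$ are those of the walk determined by $y$, $[w']$ and $[w'']$.

Put $\sigma_s=([u_s],[v_s])$, and let $\Gamma$ be the strongly connected component of $\sigma_{s_0}$. By Lemma 4.2, for $t>s_0$ the part of $w_t$ between $u_{s_0}$ and $v_{s_0}$ gives a closed walk at $\sigma_{s_0}$ that passes through $\sigma_t$. So every such $\sigma_t$ is in $\Gamma$.

a) For $t>s\ge s_0$, the part of $u_{s+1}$ after $u_s$ gives in $w_t$ a walk from $\sigma_s$ to $\sigma_{s+1}$. This walk does not depend on $t$. Concatenate these walks.

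b) Let the closed walk spell $y_2$. Take any $s\ge s_0$ larger than $|y_2|$ and the number of vertices. Choose a walk from $\sigma_s$ to the start of the closed walk and a walk back, spelling words $y_1$ and $y_3$ of length at most $s$. Stage $s$ treats this triple and inserts two copies of $\langle y\rangle_s$, where $y=y_1y_2^my_3$.

Call a word $w$ *neutral* if $[u_sw]=[u_s]$ and $[wv_s]=[v_s]$. Products of neutral words are neutral. Every word $w\equiv_s\epsilon_s$ is neutral. So is $y$, since it is spelled by a closed walk at $\sigma_s$.

Hence in $w_t$, for $t>s$, each copy of $y$ in the two inserted words is separated from $u_s$ and from $v_s$ by neutral words. It therefore carries the labels of our closed walk at $\sigma_s$, and its factor $y_2^m$ carries $\gamma^m$. The first of these factors has at most $\ell$ positions before it, and the last has at most $\ell$ positions after it. Finally, $\ell\ge s$. ■

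**Corollary 4.6** With oracle $A$ one can decide whether a given $X\in\mathcal B$ is finite.

**Proof:** By Lemmas 4.4(b) and 4.5, $X$ is infinite iff some edge of its graph has label 1. ■

## 5 When is a Function Definable?

**Theorem 5.1** Let $f:\mathbf N\to\mathbf N$ be any total function. Suppose that every set of points defined by a $\Sigma_3$ formula about $f$ belongs to $\mathcal B$. Then $f\in\mathrm{DEF}(L_A)$.

We assume the hypothesis throughout this section. Boolean combinations of $\Sigma_3$ sets of points then belong to $\mathcal B$ as well. By Lemma 4.4(b), a $\Sigma_3$ set that contains $\omega$ meets $\omega^*$.

### 5.1 Tests

A *string* is a pair of members of $\mathcal B$, viewed as a labelling of $P$ by four letters. Distinct strings have a first point of difference, so strings are ordered lexicographically. The graph of $f$ is a set $R$ of strings.

Let $\alpha[x]\beta$ be the string that agrees with $\alpha$ on $[0,x]$ and with $\beta$ after $x$. Say that $\beta$ *separates* $\alpha,\alpha'$ at $x$ if exactly one of $\alpha[x]\beta$ and $\alpha'[x]\beta$ is in $R$. This condition is both $\Sigma_1$ and $\Pi_1$.

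Write $\alpha\sim_x\alpha'$ if no string separates them at $x$. For $x\in\omega$, let $k(x)$ be the number of classes of $\sim_x$. Clearly $k(x)\le4^{x+1}$. Our main task is to bound $k(x)$ by a constant.

**Lemma 5.2** A nonempty set $W$ of strings that is both $\Sigma_1$ and $\Pi_1$ has a least member.

**Proof:** Consider the points $x$ such that, among the restrictions of members of $W$ to $[0,x]$, there is a least one. They form a $\Sigma_2$ set containing $\omega$, so some such $x$ is in $\omega^*$. Only finitely many strings extend the least restriction for this $x$. The least of those that belong to $W$ is least in $W$. ■

**Definition 5.3** If $\alpha\not\sim_x\alpha'$, their *$x$-test* is the least string that is zero on $[0,x]$ and separates them at $x$. Let $S(x)$ be the set of points that are the first difference of two distinct $x$-tests.

The statement "$\beta$ is the $x$-test of $\alpha,\alpha'$" is $\Pi_1$. Hence "$y\in S(x)$" is $\Sigma_2$.

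**Lemma 5.4**

a) If $y\in S(x)$, then $x<y$, and $y\in S(x')$ whenever $x\le x'<y$.

b) For $x\in\omega$ we have $|S(x)|\le2^{8(x+1)}$ and $k(x)\le2^{4^{|S(x)|}}$.

**Proof:** a) Tests vanish on $[0,x]$, so $x<y$. Let $\beta$ be the $x$-test of $\alpha,\alpha'$, and obtain $\beta^0$ by setting $\beta$ to zero on $[0,x']$. Then $\beta^0$ separates $\alpha[x]\beta$ and $\alpha'[x]\beta$ at $x'$.

We claim that $\beta^0$ is their $x'$-test. If a smaller string $\beta^1$, zero on $[0,x']$, separated them at $x'$, then $\beta[x']\beta^1$ would separate $\alpha,\alpha'$ at $x$. It would also be zero on $[0,x]$ and smaller than $\beta$, a contradiction.

Apply this to two $x$-tests whose first difference is $y$. The resulting $x'$-tests still have first difference $y$.

b) Let $n$ be the number of $x$-tests. A test depends only on the two classes, so $n\le k(x)^2$ and $|S(x)|\le n^2\le2^{8(x+1)}$. Distinct tests differ on $S(x)$, so $n\le4^{|S(x)|}$. Any two classes are separated by a test, so $k(x)\le2^n$. ■

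### 5.2 Bounding the Number of Tests

Put $D=\bigcup_{x\in P}S(x)$. For $y\in D$, let $g(y)$ be the least $x$ with $y\in S(x)$. It exists because these $x$ form a member of $\mathcal B$. By Lemma 5.4(a),

$$y\in S(x)\iff g(y)\le x<y\qquad(y\in D).$$

The relation $g(y)=a$ is the conjunction of a $\Sigma_2$ and a $\Pi_2$ formula, so it is $\Sigma_3$.

Let $O$ be the range of $g$. For $a\in O$, the *fibre* $g^{-1}(a)$ is a member of $\mathcal B$ contained in $S(a)$. Let $h(a)$ be its last point, and let $C$ be the range of $h$. Then $h:O\to C$ is a bijection with $a<h(a)$.

The sets $D$ and $O$ are $\Sigma_3$. So is $D-C$, the set of points that have a later point in the same fibre. Hence $O,C\in\mathcal B$. We say that $a\in O$ is *open at* $y$ if $a<y\le h(a)$.

**Lemma 5.5** There is a constant $c$ such that at most $c$ points are open at any $y\in\omega$.

**Proof:** Give each point weight $+1$ for belonging to $O$ and $-1$ for belonging to $C$. For $y\in\omega$, the total weight of $[0,y)$ is the number of points open at $y$, so it is at least 0. For $y\in\omega^*$, the total weight of $[y,\max]$ is at most 0, because $h$ maps $O\cap[y,\max]$ injectively into $C\cap[y,\max]$.

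Apply Lemma 4.5 to $(O,C)$, and let a closed walk have weight $d$. Its long repetition in $\omega$ gives $\ell+2^{\ell^2}d\ge0$. Its long repetition in $\omega^*$ gives $2^{\ell^2}d-\ell\le0$. Hence $d=0$.

Deleting closed subwalks now shows that the weight of any walk is at most the number of vertices. The lemma follows from Lemma 4.5(a). ■

**Lemma 5.6** The numbers $|S(x)|$, for $x\in\omega$, are bounded.

**Proof:** The *rank* of $y\in D$ is the number of points below $g(y)$ that are open at $y$. It is at least $j$ iff there are $a_1<\dots<a_j<a$ and $y_1,\dots,y_j\ge y$ with $g(y)=a$ and $g(y_i)=a_i$ for each $i$. This is a $\Sigma_3$ condition. So the set $D_j$ of points of rank exactly $j$ is in $\mathcal B$, as is

$$E_j=C\cap(D_0\cup\dots\cup D_j).$$

Every point of $D\cap\omega$ has rank less than $c$. We claim that, for $y<y'$ in $D_j\cap\omega$,

$$g(y)=g(y')\iff[y,y')\cap E_j=\emptyset.\tag{1}$$

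List the points open at $z$ in increasing order, numbering the places from 0. If $z\in D$, then $g(z)$ occupies the place given by the rank of $z$. In passing from $z$ to $z+1$, the entry $g(z)$ is deleted if $z\in C$, and $z$ is appended if $z\in O$.

If $[y,y')$ misses $E_j$, the places $0,\dots,j$ are undisturbed, so $g(y)=g(y')$. Otherwise, at the first point of $E_j$ in $[y,y')$, the entry $g(y)$ is deleted or moves to a lower place. It never returns to place $j$. This proves (1).

Apply Lemma 4.5 to $(D_j,E_j)$. Suppose that a closed walk, with labels $\gamma$, has a $D_j$-edge and no $E_j$-edge. By (1), its long repetition in $\omega$ contains at least $2^{\ell^2}$ points of a single fibre $g^{-1}(a)$, where $a<\ell+|\gamma|$. Lemma 5.4(b) gives

$$2^{\ell^2}\le|S(a)|\le2^{8(\ell+|\gamma|)},$$

which is false for large $\ell$.

So, in a walk without $E_j$-edges, the $D_j$-edges start at distinct vertices. By (1) and Lemma 4.5(a), there is a bound on the number of points that a fibre can have in $D_j\cap\omega$. Summing over $j<c$ bounds the number it can have in $\omega$.

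If $a\in\omega$ and its fibre meets $\omega^*$, then $a$ is open at all later points of $\omega$. There are at most $c$ such points $a$, and their fibres are finite by Lemma 5.4(b). Thus the fibres of points of $\omega$ have bounded size. Finally, $S(x)$ is covered by the fibres of the at most $c$ points open at $x+1$. ■

### 5.3 From the Bound to a Definition

**Proof of Theorem 5.1:** By Lemmas 5.4(b) and 5.6, there is $\kappa$ with $k(x)\le\kappa$ for all $x\in\omega$.

A *table* assigns to each point a map $\{1,\dots,\kappa\}\times\{0,1\}^2\to\{1,\dots,\kappa\}$, and is coded by a fixed number of members of $\mathcal B$. Starting in state 1 and applying these maps to the letters of $\alpha$, we reach a state $\mathrm{st}(\alpha,x)$ after the point $x$. By transfer, this is a well-defined function of the table, $\alpha$ and $x$, given by base formulas.

Consider the points $x$ for which some table satisfies

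$$(\forall\alpha,\alpha')\,[\,\mathrm{st}(\alpha,x)=\mathrm{st}(\alpha',x)\rightarrow\alpha\sim_x\alpha'\,].$$

They form a $\Sigma_2$ set. It contains every $x\in\omega$. Indeed, the $\sim_0$-class of a string depends only on its first letter, and its $\sim_{z+1}$-class depends only on its $\sim_z$-class and its letter at $z+1$. So we may number the classes at each $z\le x$ and use the numbers as states. Finite sets suffice to code this table.

Hence the condition holds for some table and some $x\in\omega^*$. Whether $\alpha\in R$ now depends only on $\mathrm{st}(\alpha,x)$ and on the finitely many letters of $\alpha$ after $x$. So $R$ is a finite union of sets defined by base formulas. ■

## 6 Extracting the Oracle

**Theorem 6.1** $L_A$ satisfies (H1), with queries of at most five blocks.

**Proof:** List the base formulas $\delta_i(X,Y)$ and the $\Sigma_3$ formulas $\theta_i(y)$ about a point $y$.

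**Procedure**

For $i=0,1,2,\dots$ do the following.

1) Ask $(\forall X,Y)[\mathcal F(X)=Y\leftrightarrow\delta_i(X,Y)]$. If the answer is yes, output $\delta_i$ and halt.

2) Ask $(\exists X)(\forall y)[y\in X\leftrightarrow\theta_i(y)]$. If the answer is no, halt and output the sequence
$$\psi_n:\quad(\exists x<x')(\exists X)\big[\,Z_n\cap(x,x')=\emptyset\ \wedge\ (\forall y\notin(x,x'))[y\in X\leftrightarrow\theta_i(y)]\,\big].$$

**End of Procedure**

Each biconditional involving $\theta_i$ is $\Pi_4$, so all these queries are $\Sigma_5$. The procedure halts by Theorem 5.1.

Suppose it halts in step 2, and let $W\notin\mathcal B$ be the set defined by $\theta_i$. If $n\in A$, then $Z_n$ is finite and misses an interval $(x,x')$ with $x\in\omega$ and $x'\in\omega^*$. The part of $W$ outside this interval is finite, so it belongs to $\mathcal B$. Thus $\psi_n$ is true.

If $n\notin A$, then by Lemma 4.4 every interval $(x,x')$ that misses $Z_n$ is finite. If $\psi_n$ were true, $W$ would differ finitely from a member of $\mathcal B$ and so would belong to $\mathcal B$. Thus $\psi_n$ is false. ■

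## 7 The Omega Operator

We now code functions into sparse subsets of $\omega$ and show that queries about these sets can be answered using $A$.

### 7.1 Homogeneous Sets

The *$k$-type* of a finite word over $\{0,1\}^r$ is its class under equivalence for monadic sentences of depth $k$. The $k$-types form a computable finite monoid, and each is described by a sentence.

By transfer, a tuple $\bar X\in\mathcal B^r$ has a $k$-type on each nonempty interval in $\mathcal B$. This type is computable, and the type of a union of two adjacent intervals is the product of their types.

**Definition 7.1** A set $Y\in\mathcal B$ is *$k$-homogeneous for $\bar X$* if $\bar X$ has the same $k$-type on all intervals $[y,y')$ with $y<y'$ in $Y$.

**Lemma 7.2** Every infinite $Y\in\mathcal B$ has an infinite subset in $\mathcal B$ that is $k$-homogeneous for $\bar X$.

**Proof:** Write $\mathrm{tp}$ for the $k$-type of $\bar X$. Ramsey's theorem gives an infinite $H\subseteq Y\cap\omega$, not necessarily in $\mathcal B$, and a type $e$ with $\mathrm{tp}[h,h')=e$ for all $h<h'$ in $H$. Then $ee=e$.

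Let $h_0=\min H$. The points $y\in Y$ above $h_0$ with $\mathrm{tp}[h_0,y)=e$ form an infinite member of $\mathcal B$. Choose one, $y^*$, in $\omega^*$. Consider the subsets of $Y$ in $\mathcal B$ that have least point $h_0$, contain $y^*$ and are homogeneous with type $e$. By transfer, one of them, $Y'$, is maximal under inclusion.

Suppose $Y'$ is finite. Let $y$ be its last point in $\omega$ and $y'$ its first point in $\omega^*$. For any $h<h'$ in $H$,

$$\mathrm{tp}[h,y')=e\cdot\mathrm{tp}[h',y')=\mathrm{tp}[h_0,y')=e.$$

Take $z<z'$ in $H$ above $y$. Then $\mathrm{tp}[z,y')=\mathrm{tp}[z',y')=e$, and

$$\mathrm{tp}[y,z')=\mathrm{tp}[y,z)\cdot e=\mathrm{tp}[y,z)\cdot\mathrm{tp}[z,y')=\mathrm{tp}[y,y')=e.$$

Since $ee=e$, the point $z'$ can be added to $Y'$. This contradicts maximality. ■

### 7.2 The Operator

List all pairs $(k,\bar X)$. Put $Y_{-1}=P$, and let $Y_i$ be the infinite subset of $Y_{i-1}$ with the least numeral that is homogeneous for the $i$th pair. By Corollary 4.6, the sequence $(Y_i)$ is computable in $A$.

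Since $A$ is c.e., the modulus lemma [19] gives a computable approximation $Y_{i,s}$ to $Y_i$. It also gives an $A$-computable function of $i$ beyond which the approximation is correct.

Define computable points $0<t_0<t_1<\cdots$ of $\omega$ as follows. To find $t_n$, search for a stage $s\ge n$ and a point of $\omega$, beyond 0 and the points already chosen, that lies in $Y_{0,s}\cap\dots\cap Y_{n,s}$. The search ends by Lemma 4.4(b). Moreover,

$$\text{from } i \text{ one can compute with } A \text{ a number } n_i \text{ such that } t_n\in Y_i \text{ for all } n\ge n_i.\tag{2}$$

**Definition 7.3** Put $T_f=\{t_{n+f(0)+\dots+f(n)}:n\in\mathbf N\}$. Let $\Omega(f)$ be the characteristic function of the set of numbers that name points of $T_f$.

We can decide whether a number names a point and, if so, find its distance from one of the two ends. So $\Omega$ is computable. The function $f$ can be read off from $T_f$, so $\Omega$ is a recoding.

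### 7.3 Answering Queries

Let $T$ be any infinite subset of $\{t_0,t_1,\dots\}$.

**Definition 7.4** A *$k$-frame* for $\bar X$ is a set $Y\in\mathcal B$ that is $k$-homogeneous for $\bar X$, has its least point $y$ in $T$, and contains every later point of $T$. Let $y^*\in\omega^*$ be its greatest point. The *description* given by $Y$ is the triple $(\lambda,e,\rho)$, where

- $\lambda$ is the $k$-type of $(\bar X,T\cap[0,y))$ on $[0,y)$;
- $e$ is the common $k$-type of $\bar X$ between points of $Y$;
- $\rho$ is the $k$-type of $\bar X$ on $[y^*,\max]$.

By (2), frames always exist and can be found with oracles $A$ and $T$.

**Lemma 7.5** Let $\phi(\bar X)$ be a formula in the three operations and a predicate for $T$. One can compute a number $k$ and a set $\mathcal D$ of triples of $k$-types with the following property. For every $T$, every $\bar X$ and every $k$-frame for $\bar X$, the formula $\phi(\bar X)$ holds iff the description belongs to $\mathcal D$.

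**Proof:** We may assume that $T$ is applied only to variables. Use induction on $\phi$.

*Formulas without $T$.* For large $k$, truth depends only on the $k$-type of $\bar X$ on $P$. This is the product of the three types in the description, once the coordinate for $T$ is erased from $\lambda$.

*The formula $T(X_1)$.* For large $k$, homogeneity prevents $X_1$ from being a single point of $[y,y^*)$. So the formula holds iff $X_1$ is a single point of $T\cap[0,y)$. The description determines this.

*Boolean connectives.* If $k'\ge k$, a $k'$-frame is a $k$-frame, and its description for $k'$ determines its description for $k$. So we can pass to a common value of $k$.

*The formula $(\exists X)\psi(\bar X,X)$.* Let $k$ and $\mathcal D$ serve for $\psi$. Choose $k'\ge k$ so large that the $k'$-type of a tuple on an interval $J$ determines the following two sets:

- its *lifts*, the $k$-types that arise on $J$ when a set $X$ is added to the tuple;
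- its *marked lifts*, those that arise when both $X$ and $\{\min J\}$ are added.

These sets are described by sentences about finite words, so $k'$ and the sets are computable. By transfer, the same descriptions are valid in $\mathfrak M$. We put the mark $\{\min J\}$ in the coordinate used for $T$.

Let $Y$ be a $k'$-frame for $\bar X$, with end points $y,y^*$ and description $(\lambda,e,\rho)$. We claim that $(\exists X)\psi$ holds iff $\mathcal D$ contains a triple

$$(\lambda'c_1\cdots c_m,\ e',\ \rho')\tag{3}$$

in which $m\ge0$, $\lambda'$ is a lift of $\lambda$, each $c_i$ is a marked lift of $e$, $e'$ is an idempotent lift of $e$, and $\rho'$ is a lift of $e\rho$. The products $c_1\cdots c_m$ form a computable finite monoid, so the claim completes the induction.

Suppose $\psi(\bar X,X)$ holds. Take a $k$-frame $Y''$ for $(\bar X,X)$. Then $Y'=(Y\cap Y'')-\{y^*\}$ is another such frame, so its description is in $\mathcal D$. The points of $T$ cut $[y,\min Y')$ into finitely many intervals, and on each of them $\bar X$ has type $e$. The common type between points of $Y'$ is an idempotent lift of $e$. On $[\max Y',\max]$ the tuple $\bar X$ has type $e\rho$. So the description has the form (3).

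Conversely, suppose a triple (3) is in $\mathcal D$. Let $y=p_0<p_1<\dots<p_m$ be consecutive points of $T$, and put $Y'=Y\cap[p_m,y^*)$. Choose $X$ in finitely many pieces:

- On $[0,y)$, realize $\lambda'$.
- On $[p_{i-1},p_i)$, realize $c_i$.
- On $[p_m,\max Y')$, realize $e'$ between every two consecutive points of $Y'$.
- On $[\max Y',\max]$, realize $\rho'$.

The third choice is possible by transfer, since in a finite word choices on disjoint intervals can be combined. Since $e'$ is idempotent, transfer also shows that $Y'$ is homogeneous for $(\bar X,X)$ with type $e'$. Thus $Y'$ is a $k$-frame with description (3), and $\psi(\bar X,X)$ holds. ■

**Theorem 7.6** $L_A$ and $\Omega$ satisfy (H2).

**Proof:** A query about $\Omega(f)$ translates into a formula $\phi(\bar X)$ about $T=T_f$. Here $\bar X$ lists the elements named by the numerals in the query and by the numerals for zero and one. Compute $k$ and $\mathcal D$ by Lemma 7.5. Using $A$ and $f$, find a $k$-frame for $\bar X$ and the finite part of $T_f$ before it. Compute the description by Lemma 4.3, and check whether it is in $\mathcal D$. ■

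This completes the proof of Theorem 3.1.

## 8 Which Separations Lift?

### 8.1 An Exact Lifting Theorem

The next theorem says that $\mathcal I[A]$ is exactly the part of $\mathrm Q\mathcal I(L_A)$ that does not depend on how the functions are coded.

**Theorem 8.1** Let $\mathcal I$ be a standard type and $\mathcal C\subseteq\mathrm{DEC}$. The following are equivalent.

a) $\mathcal C\in\mathcal I[A]$.

b) $\Theta(\mathcal C)\in\mathrm Q_5\mathcal I(L_A)$ for every recoding $\Theta$.

c) $\Omega(\mathcal C)\in\mathrm Q\mathcal I(L_A)$.

**Proof:** Assume (a). By Lemma 2.3, $\Theta(\mathcal C)\in\mathcal I[A]$. Replace each member of the team by a query machine that first runs the procedure of Theorem 6.1. If it obtains a definition, it outputs the corresponding program and never changes its mind. Otherwise it simulates the original machine, using the queries $\psi_n$ for the oracle and atomic queries for the data. This proves (b).

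Clearly (b) implies (c). Assume (c). A machine with oracle $A$ that reads $\Omega(f)$ can recover $f$, and so by Theorem 7.6 it can answer all queries itself. Hence $\Omega(\mathcal C)\in\mathcal I[A]$, and Lemma 2.3 gives (a). ■

**Corollary 8.2** For standard types $\mathcal I,\mathcal J$ and any oracle $B$,

$$\mathcal J[B]\subseteq\mathrm Q\mathcal I(L_A)\iff\mathcal J[B]\subseteq\mathcal I[A].$$

Also, $\mathrm{DEC}\in\mathrm Q\mathcal I(L_A)$ iff $\mathrm{DEC}\in\mathcal I[A]$. Both statements hold with $\mathrm Q_5$ in place of $\mathrm Q$.

**Proof:** The identity recoding gives $\mathcal I[A]\subseteq\mathrm Q_5\mathcal I(L_A)$. For the converses, note that $\mathcal J[B]$ is closed under $\Omega$ and that $\Omega(\mathrm{DEC})\subseteq\mathrm{DEC}$. Then apply (c)$\Rightarrow$(a). ■

### 8.2 Thresholds

**Fact 8.3** For all sets $A$ and $B$:

a) (see [9]) $\mathrm{EX}_0[B]\subseteq\mathrm{EX}_0[A]$ iff $B\le_TA$.

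b) ([1]) $\mathrm{DEC}\in\mathrm{EX}[A]$ iff $A$ is high.

c) ([14], see also [2]) $[2,3]\mathrm{EX}_0\subseteq\mathrm{EX}_0[A]$ iff $K\le_TA$.

The nontrivial half of (a) is short. The functions $n0^\omega$ for $n\notin B$, together with the functions $n0^j1^\omega$ for $n\in B$ and $j\in\mathbf N$, form a class in $\mathrm{EX}_0[B]$. An $\mathrm{EX}_0[A]$-learner for it makes a conjecture on $n0^\omega$ iff $n\notin B$. So the complement of $B$ is c.e. in $A$, and by symmetry so is $B$.

**Corollary 8.4** For every c.e. set $A$:

a) $\mathrm{EX}_0[B]\subseteq\mathrm{QEX}_0(L_A)$ iff $B\le_TA$.

b) $\mathrm{DEC}\in\mathrm{QEX}(L_A)$ iff $\mathrm{DEC}\in\mathrm Q_5\mathrm{EX}(L_A)$ iff $A$ is high.

c) $[2,3]\mathrm{EX}_0\subseteq\mathrm{QEX}_0(L_A)$ iff $K\le_TA$.

**Proof:** Combine Corollary 8.2 with Fact 8.3. ■

**Note 8.5** By (a), different c.e. degrees give different types $\mathrm{QEX}_0(L_A)$. For computable $A$, every separation between standard types lifts. If $A$ is high and incomplete (such c.e. sets exist [19]), then $L_A$ collapses the EX and BC team hierarchies, while $[2,3]\mathrm{QEX}_0(L_A)\ne\mathrm{QEX}_0(L_A)$. So a decidable language can suffice to learn every computable function without yielding the halting problem.

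### 8.3 Teams and Mindchanges for $L_K$

Passive finite teams have an intricate structure [6,2]. Gasarch and Lee showed that its separations lift to the languages they considered. For $L_K$, a single number determines the power of a team. The corresponding collapse for passive finite teams with oracle $K$ is due to Kummer [14].

**Theorem 8.6** Let $k=\lfloor b(m+1)/a\rfloor$. Then

$$[a,b]\mathrm{QEX}_m(L_K)=\mathrm{QEX}_{k-1}(L_K).$$

The types $\mathrm{QEX}_j(L_K)$ increase strictly with $j$. Each of $[a,b]\mathrm{QEX}(L_K)$ and $[a,b]\mathrm{QBC}(L_K)$ contains DEC.

**Proof:** Suppose one machine makes at most $k$ successive conjectures. Give each conjecture to the next $a$ members of a team of $b$, in cyclic order. Each member receives at most $\lceil ka/b\rceil\le m+1$ conjectures, and $a$ members end with the last one.

Conversely, suppose a team is given. A single machine first runs the procedure of Theorem 6.1, so we may assume that it has the oracle $K$. Say that two programs *conflict* if they halt with different values on some input. This is decidable in $K$. The *amalgam* of finitely many programs runs them in parallel and returns the first value obtained.

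Simulate the team, and treat the first $m+1$ conjectures of each member as tokens. There are at most $b(m+1)$ tokens, and at least $a$ are correct. Whenever there are $a$ unused tokens with no conflict among them, mark them used and call their amalgam a *candidate*. There are at most $k$ candidates. Some correct token is eventually used, since otherwise $a$ correct tokens would remain available. The candidate containing it computes $f$.

Whenever a new candidate appears, find an input witnessing each conflict among the candidates so far. Ask for the value of $f$ there, and discard each member of the conflicting pair that is wrong on that input. Output the amalgam of the remaining candidates. This makes at most $k$ conjectures. The last combines a correct program with programs that do not conflict with it, so it is correct.

For strictness, consider the 0–1 functions with at most $j+1$ ones. This class is in $\mathrm{EX}_{j+1}$. It is not in $\mathrm{EX}_j[K]$: feed a learner zeros until its conjecture is correct for the extension by zeros, then feed it a one, and repeat. Now apply Corollary 8.2. The last assertion follows from Corollary 8.4(b). ■

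**Corollary 8.7** $[24,49]\mathrm{QEX}_0(L_K)=[2,4]\mathrm{QEX}_0(L_K)=[1,2]\mathrm{QEX}_0(L_K)=\mathrm{QEX}_1(L_K)$.

## 9 Answers versus Programs

For the languages of [11], $\mathrm{QAN}_0(L)$ is not contained even in $[1,n]\mathrm{BC}$. Hiding any noncomputable c.e. set reverses this.

**Theorem 9.1**

a) If $A$ is not computable, then $\mathrm{QAN}_0(L_A)\subseteq\mathrm{PEX}$.

b) For every $j\in\mathbf N$, $\mathrm{QAN}_j(L_K)\subseteq\mathrm{PEX}$.

c) For every c.e. set $A$ and every $n\ge1$, $\mathrm{QAN}(L_A)\not\subseteq[1,n]\mathrm{BC}$.

**Proof:** We can decide whether a base formula defines a total function. So $\mathrm{DEF}(L_A)$ is a uniformly computable family, and it is in PEX by enumeration. For (a) and (b) it is therefore enough to show that every function in the given class is definable. Suppose $f$ is a member that is not, and take the queries $\psi_n$ that (H1) gives for $f$.

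a) Running the answer inference machine on $\psi_n$ and the computable function $f$ decides whether $n\in A$. This is a contradiction.

b) Every c.e. set is many-one reducible to $K$. So membership in any fixed Boolean combination of c.e. sets is expressed by a computable sequence of queries about $f$. Every such set would then have a computable approximation with at most $j+1$ changes, starting from 0. This contradicts the strictness of the finite levels of the difference hierarchy [8].

c) At time $s$, run the algorithm of Theorem 7.6 for $s$ steps, using $A_s$ and the data seen so far. The results converge to the correct answer, so $\Omega(\mathrm{DEC})\in\mathrm{QAN}(L_A)$. Since $\mathrm{DEC}\notin[1,n]\mathrm{BC}$ [18], Lemma 2.3 gives $\Omega(\mathrm{DEC})\notin[1,n]\mathrm{BC}$. ■

## 10 Open Problems

*Finite learning:* By Corollary 8.2, a separation holds against queries in all decidable languages only if it holds against the oracle $K$. We have not proved the converse. In particular, is there a decidable $L$ with $\mathrm{DEC}\in\mathrm{QEX}_0(L)$? No $L_A$ has this property.

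*The usual order:* Our method requires that finiteness be inexpressible in the base. Can a decidable language that contains the usual order of $\mathbf N$ hide a noncomputable set?

*Stronger oracles:* Can a decidable language hide a set that is not computable in $K$?

*Quantifiers:* What is the least number of blocks that can replace five in Theorem 3.1?
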